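# The Approximation Threshold of Near Neighbor Search in Nonpositively Curved Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, approximate nearest neighbor search is efficient in both Euclidean and hyperbolic spaces. Learned representations also use other geometries, such as product spaces, positive definite matrices, and Siegel spaces. For every fixed simply connected symmetric space of nonpositive curvature, we determine the approximation factor $c^*$ at which fixed-radius near neighbor search becomes possible in linear space and constant time. Above $c^*$, every $n$-element dataset has a dictionary of size $O(n)$ that answers queries with $O(1)$ lookups. Below $c^*$, every randomized data structure with $n\,\mathrm{polylog}\,n$ cells of polylogarithmic size needs $\Omega(\log n/\log\log n)$ probes, even within a ball of radius $O(\log n)$. For the Riemannian metric, $c^*$ is determined by the largest Coxeter number $h$ of an irreducible factor: it equals $\cot(\pi/2h)$ for even $h$ and $1/\sin(\pi/2h)$ for odd $h$. We also give the exact threshold for every invariant Finsler metric and show that it is never smaller than the Riemannian one. Below the threshold, we prove polynomial lower bounds for data-dependent bucket indexes with constant recall and, in the Riemannian case, for the degree of graphs on which greedy search succeeds from every start.

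## 1 Introduction

In nearest neighbor search (NNS), a dataset $\mathcal D$ of $n$ points is preprocessed so that points close to a query $q$ can be found quickly. The points are often learned representations, and the geometry in which they lie is a design choice. Hyperbolic space is used for hierarchies (Nickel & Kiela, 2017), and products of constant-curvature spaces for data of mixed structure (Gu et al., 2019). Positive definite matrices represent covariances (Pennec et al., 2006), and Siegel spaces have been proposed for graphs (López et al., 2021). All of these are *symmetric spaces*.

Prokhorenkova et al. (2022) asked how the choice of geometry affects the time and space needed for search. They pointed out that graph-based methods can be run with any distance, although their performance then needs a new analysis. For uniform data in a hyperbolic ball, under conditions on its radius and dimension, they showed that negative curvature does no harm and can even help. Kisfaludi-Bak & van Wordragen (2024) later obtained $(1+\varepsilon)$-approximate search in linear space and logarithmic time for arbitrary hyperbolic data of fixed dimension. One might therefore expect search to be easy in every such geometry once the dimension is fixed.

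We show that this expectation is false, and we determine exactly where it fails. Every simply connected symmetric space $X$ of nonpositive curvature has a threshold $c^*$. Fixed-radius search with approximation $c>c^*$ takes linear space and constant time. For $c<c^*$, no data structure achieves this. For an irreducible space with its Riemannian metric,

$$c^*=c(h):=\begin{cases}\cot\dfrac{\pi}{2h}, & h\text{ even},\\[2mm] 1\Big/\sin\dfrac{\pi}{2h}, & h\text{ odd},\end{cases}\tag{1}$$

where $h$ is the Coxeter number of its Weyl group. For a product, one takes the maximum over the factors.

Hyperbolic spaces have $h=2$ in every dimension, so they and their products have $c^*=1$. Positive definite $3\times3$ matrices form a space of dimension six with $c^*=2$. For $k\times k$ matrices, $c^*$ is about $2k/\pi$. Replacing the Riemannian metric with an invariant Finsler metric cannot lower these values.

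The lower bound for unrestricted data structures is nearly logarithmic. We obtain polynomial lower bounds for two restricted families: bucket indexes with constant recall and, for the Riemannian metric, graphs on which greedy search succeeds from every start. The hard datasets lie in balls of radius $O(\log n)$. Throughout, the space is fixed and $n$ grows.

## 2 Preliminaries

**Graph-based nearest neighbor search** Given a directed graph on $\mathcal D$, greedy search moves to the out-neighbor closest to $q$ for as long as this strictly decreases the distance. Prokhorenkova & Shekhovtsov (2020) and Prokhorenkova et al. (2022) analyze it for uniform spherical and hyperbolic data. Indyk & Xu (2023) and Lu & Tao (2025) give worst-case guarantees in doubling metrics. Daliri et al. (2026) prove lower bounds for graph-based search in Euclidean spaces of growing dimension. The curved spaces studied here have fixed dimension but are not doubling.

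**Symmetric spaces** We follow Knapp (2002). A simply connected symmetric space of nonpositive curvature has the form $X=G/K$ with $G=\mathbb R^{d_0}\times G_0$. Here $G_0$ is a connected semisimple group with trivial center and no compact factors, and $K\subset G_0$ is the compact connected stabilizer of a base point $o$. By the Iwasawa decomposition, each point can be written uniquely as

$$x=u(x)\,e^{H(x)}o,\qquad u(x)\in N,\quad H(x)\in\mathfrak a,$$

where $N$ is a nilpotent group and $(\mathfrak a,|\cdot|)$ is a Euclidean space. The *rank* of $X$ is $\dim\mathfrak a$. In the hyperbolic half-space model, $u$ is the horizontal position and $H$ is the logarithm of the height. For positive definite matrices, these coordinates come from the Cholesky factorization.

Let $\alpha_1,\dots,\alpha_\ell$ be the simple roots, viewed both as vectors in $\mathfrak a$ and as linear functionals. Define $\omega_1,\dots,\omega_\ell$ in their span by $\alpha_i(\omega_j)=\delta_{ij}$, and put $\mathfrak a^+=\{v:\alpha_i(v)\ge0\text{ for all }i\}$. The reflections in the simple roots generate the Weyl group $\mathcal W$. If $w_0$ is its longest element, the linear isometry $v^*:=-w_0v$ permutes the simple roots. The *Coxeter number* of an irreducible non-Euclidean factor is the order of the product of its simple reflections.

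Each $g\in G$ lies in $Ke^{\kappa(g)}K$ for a unique $\kappa(g)\in\mathfrak a^+$, and $\kappa(g^{-1})=\kappa(g)^*$. A $\mathcal W$-invariant norm $\|\cdot\|$ on $\mathfrak a$ defines the *invariant Finsler metric*

$$\rho(go,g'o)=\|\kappa(g^{-1}g')\|.$$

The Riemannian metric corresponds to $\|\cdot\|=|\cdot|$. We use two standard facts.

**(F1)** For each $i$, there is a finite-dimensional real representation $\pi_i$ of $G$ whose highest weight $\chi_i$ is a positive multiple of $\langle\omega_i,\cdot\rangle$. For a suitable inner product, $K$ acts orthogonally, $e^{\mathfrak a}$ acts by symmetric operators, and $\log\|\pi_i(g)\|_{\rm op}=\chi_i(\kappa(g))$ (Benoist & Quint, 2016, Chapter 6).

**(F2)** For $v,v'\in\mathfrak a^+$, write $v\preceq v'$ if $v'-v$ is a nonnegative combination of simple roots. In this case $v\in\mathrm{conv}(\mathcal Wv')$. Also, if $g\in Ne^vK$ with $v\in\mathfrak a$, then $v\in\mathrm{conv}(\mathcal W\kappa(g))$ (Kostant, 1973).

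These facts give

$$\kappa(gg')\preceq\kappa(g)+\kappa(g'),\qquad v\preceq v'\ \Rightarrow\ \|v\|\le\|v'\|,\qquad \|H(x)-H(y)\|\le\rho(x,y).\tag{2}$$

**Nearest neighbor search in curved spaces** Krauthgamer & Lee (2006) study locally doubling Gromov-hyperbolic spaces. For hyperbolic space itself, Wu & Charikar (2020) give reductions to Euclidean search, and Deng et al. (2026) give locality sensitive hashing. Kisfaludi-Bak & van Wordragen (2024; 2025) give linear-size $(1+\varepsilon)$-approximate structures in constant curvature. These results do not cover irreducible spaces of higher rank.

Two geometric results are close to ours. Lang & Schlichenmaier (2005) prove that homogeneous Hadamard manifolds have finite Nagata dimension. Their covers correspond to search with some constant approximation. Our upper bound shares their idea of moving points toward infinity, and it chooses the motion so as to reach the optimal constant. Haettel (2016) shows that irreducible spaces of higher rank have no coarse median, which is the dividing line in our Corollary 2.

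Our cell-probe argument follows the expansion and cell sampling method of Panigrahy, Talwar & Wieder (2010). The expansion estimate uses an idea from harmonic analysis: repeated averaging over analytic submanifolds of a group is smoothing (Ricci & Stein, 1989).

## 3 Setup and Notation

We fix $X$ and an invariant Finsler metric $\rho$. The letter $C$ denotes constants that depend only on $(X,\rho)$ and may change from line to line. Asymptotic notation may also hide dependence on the approximation factor $c$. We write $B(x,R)$ for a closed ball and $B(R)=B(o,R)$.

In the *$(c,r)$-approximate near neighbor problem*, or $(c,r)$-ANN, we must return an element within distance $cr$ of $q$ whenever some element is within distance $r$. In the decision version, the answer must be YES if some element is within distance $r$, and NO if none is within distance $cr$.

For running times, points are given by the coordinates $(u,H)$. Arithmetic, rounding, exponentiation, and distance evaluation have unit cost.

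In the *cell-probe model*, a data structure has $S$ cells of $w$ bits. A query adaptively reads $t$ cells, and all computation is free. A randomized structure must answer each query correctly with probability at least $2/3$. All maps are assumed measurable.

A *bucket index* is a family of subsets of $\mathcal D$ together with a rule that selects some of them for each query. Both may be randomized and may depend arbitrarily on $\mathcal D$. We require *constant recall*: each element within distance $r$ of $q$ lies in a selected bucket with probability at least $1/2$. The size $S$ is the expected total size of all buckets. The cost $T$ is the maximum over queries of the expected number of selected buckets plus distinct elements in them that are farther than $cr$. This model describes hash tables and inverted files, including those with learned partitions.

## 4 Complexity of Near Neighbor Search

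### 4.1 Moving points toward infinity

For $z\in\mathfrak a$, define

$$z^-=\sum_i\max\{-\alpha_i(z),0\}\,\omega_i,\qquad z^+=z+z^-.$$

Both vectors lie in $\mathfrak a^+$, and each simple root vanishes on at least one of them. The threshold is

$$c^*:=\max_{z\ne0}\frac{\|z^++(z^-)^*\|}{\|z\|}.\tag{3}$$

Taking $z\in\mathfrak a^+$ shows that $c^*\ge1$.

For $U\in\mathfrak a$, let $d_U$ be the Riemannian path metric that $N$ inherits from the embedding $u\mapsto ue^Uo$. It shrinks as $U$ moves in a direction of $\mathfrak a^+$. The next lemma says how far two points must be raised before their horizontal positions merge.

**Lemma 1.** *For any $x,q\in X$, there are $V,W\in\mathfrak a^+$ with $H(x)+V=H(q)+W=:U_0$ such that*

$$\|V+W^*\|\le c^*\rho(x,q),\qquad \|V\|,\|W\|\le C\rho(x,q).$$

*Moreover, if $\alpha_i(U-U_0)\ge\tau\ge0$ for all $i$, then $d_U(u(x),u(q))\le Ce^{-\tau}\rho(x,q)$.*

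### 4.2 Intuition behind the threshold

Our data structure stores each element under a constant number of raised copies of itself. Suppose that an element raised by $V$ meets the query raised by $W$. Then their distance is at most about $\|V+W^*\|$, and this is the typical value. In special position, the distance is only $\|V-W\|$. Formula (3) is the largest ratio between these two values when $V$ and $W$ are as small as possible.

Recognizing special position is an incidence problem. For example, consider positive definite $3\times3$ matrices with $\rho(x,q)^2=\sum_i\log^2\lambda_i(q^{-1}x)$. For $L>1$ and a unit vector $a$, let $Z_a=\mathrm{Id}+(L-1)aa^\top$. Put $x=L^{-1/3}Z_a$ and $q=L^{1/3}Z_b^{-1}$. The matrix $Z_bZ_a$ has eigenvalues $1$ and $Le^{\pm\tau}$, and

$$\rho(x,q)^2=\tfrac23\log^2L+2\tau^2,\qquad \cosh\tau=1+\frac{(L-1)^2}{2L}\langle a,b\rangle^2.$$

If $a\perp b$, then $\tau=0$. Otherwise $\tau\sim\log L$ as $L\to\infty$, and the distance is asymptotically twice as large. So an approximation better than $2$ decides whether a query line in the projective plane contains a data point. This is the online form of Hopcroft's problem. In the general lower bound, partial flags take the place of points and lines.

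### 4.3 Main results

**Theorem 1.** *Let $c>c^*$. For every $r>0$ and every $n$-element dataset in $X$, $(c,r)$-ANN is solved deterministically by a dictionary with $O(n)$ entries, using $O(1)$ lookups and $O(1)$ other operations per query. There is also a bucket index with $S=O(n)$ and $T=O(1)$.*

*If the data and queries lie in $B(R)$ with $R=O(\log n)$, and $r\ge1/n$, then the decision version is solved with $O(n)$ cells of $O(\log n)$ bits and $O(1)$ probes.*

**Theorem 2.** *There is $\delta_0=\delta_0(X,\rho)>0$ with the following property. Let $1\le c<c^*$. For all large $n$, there are $r,R=\Theta(\log n)$ such that every randomized cell-probe structure that decides $(c,r)$-ANN for at most $n$ points, with data and queries in $B(R)$, $w\le n^{1/3}$, and $t\le\log n$, satisfies*

$$S=\Omega\!\left(\frac{n^{1+\delta_0/t}}{wt}\right).$$

*In particular, if $w$ and $S/n$ are at most polylogarithmic, then $t=\Omega(\log n/\log\log n)$.*

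Theorem 1 is proved in Appendices A and B, and Theorem 2 in Appendices C and D. Together they show that $c^*$ is the exact threshold. Appendix E evaluates it.

**Theorem 3.** *For the Riemannian metric, $c^*$ is the maximum of the numbers $c(h)$ in (1) over the irreducible non-Euclidean factors of $X$, or $1$ if there are none. For every other invariant Finsler metric, $c^*$ is at least this value.*

The upper bound extends to searches without a given radius. In any metric space, $c(1+\gamma)$-approximate nearest neighbor search reduces to $O(\log n)$ calls to $(c,r)$-ANN structures, with a space overhead of $O(\gamma^{-1}\log^2n)$ (Har-Peled, Indyk & Motwani, 2012).

**Corollary 1.** *For $c>c^*$, every dataset in $X$ admits $c$-approximate nearest neighbor search with space $O(n\log^2n)$ and $O(\log n)$ dictionary lookups. These bounds do not depend on the radius or spread of the dataset.*

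An irreducible factor has $h=2$ in rank one and $h\ge3$ otherwise. This gives a dichotomy.

**Corollary 2.** *For the Riemannian metric, $c^*=1$ if $X$ is a product of Euclidean and rank-one spaces. In every other case, $c^*\ge2$.*

Finally, Appendix F proves polynomial lower bounds for restricted methods.

**Theorem 4.** *Let $1\le c<c^*$. There is $\delta_1=\delta_1(X,\rho,c)>0$ such that each of the following holds, for infinitely many $n$, for some $n$-element dataset in $B(O(\log n))$ and some $r$.*

*(a) Every bucket index with constant recall satisfies $ST=\Omega(n^{1+\delta_1})$.*

*(b) If $\rho$ is Riemannian, every directed graph on the dataset on which greedy search solves $(c,r)$-ANN from every start has $\Omega(n^{1+\delta_1})$ edges.*

## 5 Examples

The table lists the thresholds for Riemannian metrics. Positive definite matrices carry the affine-invariant metric.

| Space | $h$ | $c^*$ |
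|---|---|---|
| Real and complex hyperbolic spaces, and their products | $2$ | $1$ |
| Positive definite $3\times3$ matrices | $3$ | $2$ |
| Positive definite $4\times4$ matrices | $4$ | $1+\sqrt2$ |
| Positive definite $5\times5$ matrices | $5$ | $1+\sqrt5$ |
| Positive definite $k\times k$ matrices | $k$ | $c(k)\sim2k/\pi$ |
| Siegel space of $k\times k$ matrices | $2k$ | $\cot(\pi/4k)$ |

Adding Euclidean or spherical factors does not change these values (see the end of Appendix B). Hence the mixed-curvature spaces of Gu et al. (2019) have threshold $1$.

## 6 Conclusion

For a fixed simply connected symmetric space of nonpositive curvature, we found the exact approximation threshold for near neighbor search in linear space and constant time. For the Riemannian metric, it depends only on the Coxeter number. The good behavior of hyperbolic space extends to products of rank-one spaces and fails once an irreducible factor has higher rank.

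Several questions remain open. We do not treat the endpoint $c=c^*$. Our constants grow quickly with the dimension and with $1/(c-c^*)$, so we make no claim about practical speed. Our upper bound uses a dictionary, and we do not know whether best-first search on a sparse graph can attain the same approximation efficiently.

## References

Y. Benoist and J.-F. Quint. *Random Walks on Reductive Groups*. Springer, 2016.

H. S. M. Coxeter. The product of the generators of a finite group generated by reflections. *Duke Math. J.*, 1951.

M. Daliri, M. Daneshvaramoli, P. Dutta, E. Liberty, C. Musco, C. Musco, and T. Suel. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133, 2026.

C. Deng, J. Gao, K. Lu, F. Luo, and C. Xin. Locality sensitive hashing in hyperbolic space. arXiv:2603.19724, 2026.

M. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM*, 1984.

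A. Gu, F. Sala, B. Gunel, and C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.

T. Haettel. Higher rank lattices are not coarse median. *Algebr. Geom. Topol.*, 2016.

S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: towards removing the curse of dimensionality. *Theory of Computing*, 2012.

J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

P. Indyk and H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. *NeurIPS*, 2023.

S. Kisfaludi-Bak and G. van Wordragen. A quadtree, a Steiner spanner, and approximate nearest neighbours in hyperbolic space. *SoCG*, 2024.

S. Kisfaludi-Bak and G. van Wordragen. Near-optimal dynamic Steiner spanners for constant-curvature spaces. arXiv:2509.01443, 2025.

A. Knapp. *Lie Groups Beyond an Introduction*, 2nd edition. Birkhäuser, 2002.

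B. Kostant. On convexity, the Weyl group and the Iwasawa decomposition. *Ann. Sci. École Norm. Sup.*, 1973.

R. Krauthgamer and J. R. Lee. Algorithms on negatively curved spaces. *FOCS*, 2006.

U. Lang and T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *IMRN*, 2005.

F. López, B. Pozzetti, S. Trettel, M. Strube, and A. Wienhard. Symmetric spaces for graph embeddings: a Finsler-Riemannian approach. *ICML*, 2021.

S. Lu and Y. Tao. Proximity graphs for similarity search: fast construction, lower bounds, and Euclidean separation. arXiv:2509.07732, 2025.

M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

X. Pennec, P. Fillard, and N. Ayache. A Riemannian framework for tensor computing. *IJCV*, 2006.

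L. Prokhorenkova, D. Baranchuk, N. Bogachev, Y. Demidovich, and A. Kolpakov. Graph-based nearest neighbor search in hyperbolic spaces. *ICLR*, 2022.

L. Prokhorenkova and A. Shekhovtsov. Graph-based nearest neighbor search: from practice to theory. *ICML*, 2020.

F. Ricci and E. M. Stein. Harmonic analysis on nilpotent groups and singular integrals III. *J. Funct. Anal.*, 1989.

X. Wu and M. Charikar. Nearest neighbor search for hyperbolic embeddings. arXiv:2009.00836, 2020.

## A Auxiliary Geometrical Results

The Lie algebra of $N$ is the sum of the positive root spaces. Their images in the tangent space at $o$ are orthogonal to each other and to $\mathfrak a$. Thus, if $u^{-1}\dot u=\sum_{\alpha>0}Y_\alpha$, the squared Riemannian speed of the curve $u(t)e^{H(t)}o$ is

$$|\dot H|^2+\sum_{\alpha>0}e^{-2\alpha(H)}|Y_\alpha|^2.\tag{4}$$

The sum with $H=U$ defines the left-invariant metric $d_U$. Write $d_N$ for the case $U=0$. Then $u\mapsto e^{-U}ue^U$ is an isometry from $(N,d_U)$ to $(N,d_N)$.

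*Proof of Lemma 1.* Let $u(t)e^{H(t)}o$, $0\le t\le1$, be the Riemannian geodesic from $x$ to $q$. It has the form $ge^{tv}o$, so its points at times $t,t'$ are at $\rho$-distance $|t-t'|\rho(x,q)$. By (2), $\|\dot H\|\le\rho(x,q)$. Define

$$V=\int_0^1\dot H^+dt,\qquad W=\int_0^1\dot H^-dt.$$

Then $V-W=H(q)-H(x)$. The norm bounds follow by integrating (3) and the inequality $\|z^\pm\|\le C\|z\|$. For every $t$,

$$U_0-H(t)=\int_0^t\dot H^-+\int_t^1\dot H^+\in\mathfrak a^+.$$

Every positive root is a nonzero sum of simple roots, so $\alpha(U-H(t))\ge\tau$ for all $\alpha>0$. By (4), the $d_U$-speed of $u(t)$ is at most $e^{-\tau}$ times the Riemannian speed of the geodesic. That speed is at most $C\rho(x,q)$. $\square$

**Lemma 2.** *If $V=U-H(x)$ and $W=U-H(q)$ lie in $\mathfrak a^+$, then*

$$\rho(x,q)\le\|V+W^*\|+C\,d_U(u(x),u(q)).$$

*Proof.* Put $g=e^{-U}u(x)^{-1}u(q)e^U$. Then $\rho(x,q)=\|\kappa(e^Vge^{-W})\|$, and (2) gives

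$$\kappa(e^Vge^{-W})\preceq V+\kappa(g)+W^*.$$

Finally, $\|\kappa(g)\|=\rho(u(x)e^Uo,u(q)e^Uo)\le Cd_U(u(x),u(q))$. $\square$

**Lemma 3.** *For $0<\eta\le1$, there is a partition of $N$ into tiles of $d_N$-diameter at most $C\eta$ such that the tile of a point can be found in $O(1)$ operations. For fixed $s_0$ and $s\le s_0$, a list of tiles covering a given ball of radius $s$ can be produced in $O((1+s/\eta)^{\dim N})$ operations.*

*Proof.* Identify $N$ with $\mathbb R^m$ by exponential coordinates, using a basis of root vectors ordered by root height. By the Baker–Campbell–Hausdorff formula,

$$(uv)_j=u_j+v_j+p_j(u_1,\dots,u_{j-1},v_1,\dots,v_{j-1})$$

for fixed polynomials $p_j$. Solving one coordinate at a time gives a unique factorization $u=\gamma f$ with $\gamma\in\eta\mathbb Z^m$ and $f\in[0,\eta)^m$. The tiles are the sets $\gamma\cdot[0,\eta)^m$. By left invariance, each has the diameter of $[0,\eta)^m$, which is at most $C\eta$.

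If the tile of $\gamma$ meets the ball of radius $s$ around $u$, then $d_N(1,u^{-1}\gamma)\le s+C\eta$. On bounded sets, $d_N$ is comparable to the coordinate distance. So all coordinates of $u^{-1}\gamma$ are $O(s+\eta)$. Given $\gamma_1,\dots,\gamma_{j-1}$, this confines $\gamma_j$ to a computable interval containing $O(1+s/\eta)$ grid values. $\square$

## B Proof of Theorem 1

Fix a small $\varepsilon\in(0,1/2)$ and a sufficiently large constant $C_1$ independent of $\varepsilon$. Choose $C_2$ so that $\|v\|\le C_1r$ implies $\alpha(v)\le C_2r$ for all roots. Set

$$r_0=\varepsilon^{-1}\log(1/\varepsilon),\qquad \eta=\varepsilon e^{-C_2r_0}\min\{r,1\},\qquad s=C_1re^{-\varepsilon r}.$$

Extend $\omega_1,\dots,\omega_\ell$ to a basis of $\mathfrak a$ by a basis of $\mathbb R^{d_0}$. Let $\Lambda$ be the lattice generated by this basis, scaled by $\varepsilon r$. Write $\lfloor v\rfloor\in\Lambda$ for coordinatewise rounding down.

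**Preprocessing** The *keys* of a point $x$ are the triples

$$\big(U,\ \lfloor H(x)\rfloor,\ \text{the tile of }e^{-U}u(x)e^U\big),$$

where $U\in\Lambda$, $U-H(x)\in\mathfrak a^+$, and $\|U-H(x)\|\le C_1r$. Each point has $O(1)$ keys. For each key that occurs in $\mathcal D$, store one element that has it.

**Query** Enumerate all $U,H'\in\Lambda$ within distance $C_1r$ of $H(q)$. For each pair, use Lemma 3 to list tiles covering the ball of radius $s$ around $e^{-U}u(q)e^U$. Look up all resulting triples and return the closest element found. Since $s\le C_1\min\{r,1/\varepsilon\}$, both $s$ and $s/\eta$ are bounded independently of $r$. So there are $O(1)$ lookups.

**Correctness** Let $x\in\mathcal D$ satisfy $\rho(x,q)\le r$. Take $V,W,U_0$ from Lemma 1 and put

$$U=\lfloor U_0\rfloor+2\varepsilon r\sum_i\omega_i.$$

Then $\|U-U_0\|\le C\varepsilon r$ and $\alpha_i(U-U_0)\ge\varepsilon r$ for all $i$. For large $C_1$, Lemma 1 shows that $x$ has a key with first entry $U$ and that $d_U(u(x),u(q))\le s$. Together with (2), this shows that the query enumerates the key.

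We claim that every point $x'\in X$ with this key satisfies

$$\rho(x',q)\le c^*\rho(x,q)+C\varepsilon r.\tag{5}$$

Sharing the key implies $\|H(x')-H(x)\|\le C\varepsilon r$ and $d_U(u(x'),u(x))\le C\eta$.

Suppose that $r>r_0$. Then $d_U(u(x'),u(q))\le C\eta+s\le C\varepsilon r$. The vectors $U-H(x')$ and $U-H(q)$ lie in $\mathfrak a^+$ and are within $C\varepsilon r$ of $V$ and $W$, respectively. Lemmas 1 and 2 give (5).

Suppose that $r\le r_0$. By (4), $d_{H(x)}\le e^{C_2r_0}d_U$. Hence

$$\rho(x,x')\le Ce^{C_2r_0}\eta+\|H(x)-H(x')\|\le C\varepsilon r,$$

and (5) follows from the triangle inequality. Choosing $\varepsilon$ with $c^*+C\varepsilon\le c$ proves correctness.

**Buckets and cell probes** Call a key *safe* for $q$ if every point of $X$ with that key lies in $B(q,cr)$. We have shown that each element within distance $r$ has a safe enumerated key. To obtain the bucket index, form one bucket per key and select the safe enumerated ones.

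For the decision version, answer YES exactly when a safe enumerated key occurs in $\mathcal D$. We may assume that $1/n\le r\le2R$. The element $g=e^{-U}u(x)e^U$ moves $o$ by $O(R)$, so $\|\mathrm{Ad}\,g\|\le e^{O(R)}$. Since $\mathrm{Ad}\,g$ is unipotent, its logarithm is a polynomial in it. The exponential coordinates of $g$ are therefore at most $e^{O(R)}=n^{O(1)}$. It follows that each key is described by $O(1)$ integers of size $n^{O(1)}$. A set of $O(n)$ such keys can be stored in $O(n)$ cells with membership queries in $O(1)$ probes (Fredman, Komlós & Szemerédi, 1984). $\square$

**Spherical factors** For a Riemannian product of $X$ with spheres, append to each key the cube of an ambient $\varepsilon r$-grid that contains the spherical components. The query enumerates the $O(1)$ cubes within distance $r$. Inequality (5) holds in each sphere with $1$ in place of $c^*$, so it holds in the product. The lower bound is inherited from $X$.

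## C Results Used in the Lower Bounds

### C.1 An estimate for analytic maps

**Lemma 4.** *Let $Z$ and $Y$ be compact connected real-analytic Riemannian manifolds of positive dimension.*

*(i) If $f:Z\to\mathbb R$ is analytic and not identically zero, then $\mathrm{vol}\{|f|\le\theta\}=O(\theta^a)$ for some $a>0$.*

*(ii) If $\Phi:Z\to Y$ is analytic and onto, then there is $a>0$ such that $\mathrm{vol}\,\Phi^{-1}(Q)=O(\mathrm{vol}(Q)^a)$ for all Borel sets $Q$.*

*Proof.* Both statements are classical. At each point, $f$ has a nonzero directional derivative of some order $j\ge0$. Thus finitely many coordinate boxes cover $Z$, and on each some $|\partial_1^jf|$ is bounded below. If $j=0$, the box misses $\{|f|\le\theta\}$ for small $\theta$. Otherwise, the one-dimensional sublevel estimate gives measure $O(\theta^{1/j})$. This proves (i).

For (ii), Sard's theorem shows that the analytic function $\det(d\Phi\,d\Phi^\top)$ is not identically zero. By (i), the set where the smallest singular value of $d\Phi^\top$ is at most $\theta$ has volume $O(\theta^a)$.

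Let $p=\dim Z$. Cover the remaining set by $O(\theta^{-p})$ balls centered in it, with radius a small constant multiple of $\theta$. In a chart on each ball, pair $\Phi$ with the projection onto the kernel of $d\Phi$ at the center. Since second derivatives are bounded, this map is injective and has Jacobian $\Omega(\theta^p)$. Each ball therefore meets $\Phi^{-1}(Q)$ in volume $O(\theta^{-p}\mathrm{vol}\,Q)$. The total is $O(\theta^a+\theta^{-2p}\mathrm{vol}\,Q)$. Take $\theta=(\mathrm{vol}\,Q)^{1/(4p)}$, or let $\theta\to0$ if $Q$ is null. $\square$

### C.2 The hard distribution

Assume that $c^*>1$. Choose a maximizer $z$ in (3) with $\|z\|=1$, and put $\xi=z^-$ and $\zeta=z^+$. For a Haar-random $k\in K$, define the *planted pair*

$$x(k)=ke^{r\xi}o,\qquad q(k)=ke^{r\zeta}o.$$

These points lie in $B(Cr)$ and are at distance exactly $r$. Let $\mu$ and $\nu$ be their laws. Let $\nu_x$ be the law of the query given $x$, and $\mu_q$ the law of the data point given $q$. If $K_\xi$ denotes the centralizer of $\xi$ in $K$, then $\nu_{x(k)}$ is the law of $q(kk')$ for Haar-random $k'\in K_\xi$.

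The next two lemmas hold with a common constant $\delta>0$. Neither $C$ nor $\delta$ depends on $r$.

**Lemma 5.** *For every $q$ in the support of $\nu$ and every $L\ge0$,*

$$\mu\{x:\rho(x,q)\le c^*r-L\}\le Ce^{-\delta L}.$$

*Proof.* The distance has the law of $\|\kappa(g)\|$, where $g=e^{-r\xi}ke^{r\zeta}$ and $k$ is Haar-random. By (2), $\kappa(g)\preceq r(\xi^*+\zeta)$.

Let $v_i$ be a unit highest weight vector of $\pi_i$, and let $k_0\in K$ represent $w_0$. Define

$$f_i(k)=\langle\pi_i(k)v_i,\pi_i(k_0)v_i\rangle.$$

This function is analytic, and $f_i(k_0)=1$. Since $e^{\mathfrak a}$ acts by symmetric operators,

$$\langle\pi_i(g)v_i,\pi_i(k_0)v_i\rangle=e^{r\chi_i(\xi^*+\zeta)}f_i(k).$$

By (F1), the vector $E=r(\xi^*+\zeta)-\kappa(g)$ satisfies $0\le\chi_i(E)\le\log(1/|f_i(k)|)$. It lies in the span of the roots, where the $\chi_i$ are coordinates. Hence

$$\|\kappa(g)\|\ge c^*r-C\max_i\log(1/|f_i(k)|).$$

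Apply Lemma 4(i) to each $f_i$. $\square$

The distance above equals $r$ at $k=1$ and $c^*r$ at $k=k_0$. So neither orbit $K/K_\xi$ nor $K/K_\zeta$ is a point. Both are connected, and therefore $\mu$ and $\nu$ have no atoms.

**Lemma 6.** *For all Borel sets $Q,P\subset X$,*

$$\mathbb E_{x\sim\mu}\,\nu_x(Q)^2\le C\nu(Q)^{1+\delta},\qquad \mathbb E_{q\sim\nu}\,\mu_q(P)^2\le C\mu(P)^{1+\delta}.$$

*Proof.* We prove the first inequality. The second follows by exchanging $\xi$ and $\zeta$.

Let $M$ be the centralizer of $\mathfrak a$ in $K$, and put $\mathcal P=Me^{\mathfrak a}N$. The group $M$ meets every component of $K_\xi$ (Knapp, 2002, Chapter VII, applied to the reductive centralizer of $\xi$). Thus the parabolic subgroup $\mathcal P_\xi=K_\xi e^{\mathfrak a}N$ equals $K_\xi^0\mathcal P$, where $K_\xi^0$ is the identity component. The same holds for $\zeta$.

Each simple root vanishes on $\xi$ or $\zeta$. So each simple reflection has a representative in $\mathcal P_\xi$ or $\mathcal P_\zeta$. The Bruhat decomposition gives, for some $m$,

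$$G=(\mathcal P_\zeta\mathcal P_\xi)^m=(K_\zeta^0K_\xi^0)^m\mathcal P.$$

Since $K\cap\mathcal P=M\subset K_\zeta$, the multiplication map

$$\Phi:(K_\zeta^0\times K_\xi^0)^m\to K/K_\zeta$$

is onto. It is analytic and does not depend on $r$.

Let $E_\xi,E_\zeta$ be the orthogonal projections in $L^2(K)$ that average on the right over $K_\xi,K_\zeta$. Put $f(k)=\mathbf 1_Q(q(k))$ and $\mathcal T=E_\zeta E_\xi E_\zeta$. Then $E_\zeta f=f$, $\|f\|_2^2=\nu(Q)$, and

$$\mathbb E_x\,\nu_x(Q)^2=\langle f,\mathcal Tf\rangle.$$

For right $M$-invariant functions, it suffices to average over identity components. So $\mathcal T^mf(k)$ is the normalized volume of $\Phi^{-1}(k^{-1}Q)$, where we identify the query orbit with $K/K_\zeta$. Lemma 4(ii) gives $\mathcal T^mf\le C\nu(Q)^a$.

We may assume that $\nu(Q)>0$. Since $\mathcal T$ is positive semidefinite, Jensen's inequality for its spectral measure gives

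$$\left(\frac{\langle f,\mathcal Tf\rangle}{\nu(Q)}\right)^m\le\frac{\langle f,\mathcal T^mf\rangle}{\nu(Q)}\le C\nu(Q)^a.$$

The lemma follows for any $\delta\le a/m$. $\square$

## D Proof of Theorem 2

Take $r=C_0\log n$, where $C_0=C_0(X,\rho,c)$ is large enough that Lemma 5 gives

$$\mu(B(q,cr))\le n^{-3}\quad\text{for all }q\text{ in the support of }\nu.\tag{6}$$

Draw $x_1,\dots,x_n$ independently from $\mu$, together with independent uniform bits $b_1,\dots,b_n$. Let $\mathcal D=\{x_j:b_j=1\}$. To generate a query, choose $j$ uniformly and draw $q\sim\nu_{x_j}$. By (6), the required answer is $b_j$ with probability at least $1-n^{-2}$. We can therefore fix the randomness of the data structure so that it outputs $b_j$ with probability at least $0.66$.

Put $\gamma=10^{-3}$ and $s=\lfloor\gamma n/(wt)\rfloor$. For large $n$, we have $s\ge\sqrt n$. Suppose that $S\le s\,n^{\delta/(16t)}$. After adding unused cells, we may also assume that $S\ge s$. Set $p=s/S$, so that $p^{-t}\le n^{\delta/16}$. We show that a short sample of the memory reveals too much information about the bits.

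**Sampling the cells** Choose independent sets $F_1,\dots,F_t\subset\{1,\dots,2S\}$, including each number independently with probability $p$. Write $F$ for their sequence. Let $A_0$ be the support of $\nu$.

At round $i$, the contents recorded so far determine the address of the $i$-th probe for every query in $A_{i-1}$. Partition $A_{i-1}$ by this address. By a fixed rule, split each class of measure $a$ into $\max\{1,\lceil sa\rceil\}$ pieces of measure at most $1/s$. There are at most $S+s\le2S$ pieces, which we number by a fixed rule.

Let $A_i$ be the union of the pieces whose numbers lie in $F_i$. For each number in $F_i$, record the contents of the cell probed by that piece, or zeros if the piece does not exist.

The resulting string $\sigma$ has length $L=w\sum_i|F_i|$, and $\mathbb EL=2swt\le2\gamma n$. The pair $(F,\sigma)$ determines all pieces, the set $A_t$, and the answer to every query in $A_t$.

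**Most query distributions are spread over many pieces** For fixed $(F,\sigma)$, let $g_i(x)=\sum_Q\nu_x(Q)^2$, summed over the pieces of round $i$. Lemma 6 gives $\mathbb E_x\,g_i(x)\le Cs^{-\delta}$. Call $x$ *bad* if $\sum_ig_i(x)>n^{-\delta/4}$. By Markov's inequality, the bad set has measure at most $\beta=Ctn^{-\delta/4}=o(1)$.

The actual string depends on the data, so we take a union bound over all strings. For fixed $F$ with $L\le n$, the probability that some string makes at least $\gamma n$ of the points bad is at most $2^n\cdot2^n\beta^{\gamma n}=o(1)$. Also, $\mathsf P(L>n)\le2\gamma$. Hence, for the actual string and uniform $j$,

$$\mathsf P(x_j\text{ is bad})\le3\gamma+o(1).\tag{7}$$

**Estimating the answers** Fix the points, the bits, and $j$. Let $Y$ be the set of queries answered YES, and define

$$Z_i=p^{-i}\nu_{x_j}(A_i\cap Y).$$

Each piece survives independently with probability $p$. Thus $(Z_i)$ is a martingale whose $i$-th increment has conditional variance at most $p^{-2t}g_i(x_j)$.

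The value $g_i(x_j)$ is determined before $F_i$ is drawn. Stop the martingale just before the sum of these values would exceed $n^{-\delta/4}$. The stopped martingale has variance at most $p^{-2t}n^{-\delta/4}\le n^{-\delta/8}$, and it ends at $Z_t$ unless $x_j$ is bad. Chebyshev's inequality and (7) give, over all the randomness,

$$\mathsf P(|Z_t-Z_0|>\gamma)\le3\gamma+o(1).$$

**Decoding** A decoder that knows $\mathbf x=(x_1,\dots,x_n)$, $F$, and $\sigma$ can compute $Z_t$ for each $j$. It guesses $b_j=1$ with probability $\min\{Z_t,1\}$. With $Z_0$ in place of $Z_t$, its average success probability would be at least $0.66$. So its actual average success probability is at least $0.66-4\gamma-o(1)\ge0.65$.

The bits are independent and uniform given $(\mathbf x,F)$. Fano's inequality and the concavity of the binary entropy $h_2$ give

$$I(b;\sigma\mid\mathbf x,F)\ge n\,(1-h_2(0.35))>0.06\,n.$$

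But $F$ determines the length of $\sigma$, so this information is at most $\mathbb EL\le0.002\,n$. The contradiction shows that $S>s\,n^{\delta/(16t)}$. This proves the theorem with $\delta_0=\delta/16$. $\square$

## E Proof of Theorem 3

The map $z\mapsto z^++(z^-)^*$ acts separately on the mutually orthogonal irreducible factors, and it is the identity on $\mathbb R^{d_0}$. It therefore suffices to treat one irreducible factor. In rank one, the map preserves norms and $c(2)=1$. Assume that $\ell\ge2$.

Use the coordinates $z_i=\alpha_i(z)/|\alpha_i|$, and write $[z]^2=\sum_iz_i^2$. The Gram matrix of the unit simple roots is $\mathrm{Id}-A$, where $A$ is a nonnegative weighted adjacency matrix of the Coxeter diagram. Thus

$$|z|^2=z^\top(\mathrm{Id}-A)^{-1}z.$$

We use two classical facts (Coxeter, 1951; Humphreys, 1990, Chapters 2 and 3).

1. The eigenvalues of $A$ are $\cos(\pi m_j/h)$, where the exponents $m_j$ are integers between $1$ and $h-1$. The exponents $1$ and $h-1$ each occur once.
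2. The diagram is a tree, with color classes $I$ and $J$. The involution $*$ acts as a diagram automorphism. By the classification, it preserves the classes for even $h$ and exchanges them for odd $h$. Odd $h$ occurs only in type $A_\ell$ with even $\ell$.

Put $\lambda=\cos(\pi/h)$. Then

$$\frac{[z]^2}{1+\lambda}\le|z|^2\le\frac{[z]^2}{1-\lambda},\qquad \frac{1+\lambda}{1-\lambda}=\cot^2\frac\pi{2h}.\tag{8}$$

Let $p$ be a positive eigenvector of $A$ for $\lambda$. Write $p=\xi+\zeta$, with $\xi$ supported on $I$ and $\zeta$ on $J$. Then $A\xi=\lambda\zeta$ and $A\zeta=\lambda\xi$, so $\zeta-\xi$ spans the eigenspace of $-\lambda$. Uniqueness of the positive eigenvector gives $p^*=p$. Hence $*$ fixes $\xi$ and $\zeta$ for even $h$ and exchanges them for odd $h$.

**Upper bound for odd $h$** The vectors $V=z^+$ and $W=z^-$ have disjoint coordinate supports. If one is zero, the ratio in (3) is $1$. Otherwise, let $\hat V,\hat W$ be their unit multiples and $\theta$ the angle between them. Since $[\hat V+\hat W]=[\hat V-\hat W]$, (8) gives $\cot(\theta/2)\le\cot(\pi/2h)$. Thus $\theta\ge\pi/h$, and

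$$|z|=|V-W|\ge(|V|+|W|)\sin\frac\theta2\ge|V+W^*|\sin\frac\pi{2h}.$$

**Upper bound for even $h$** Write $v_s=(v+v^*)/2$ and $v_a=(v-v^*)/2$. These parts are orthogonal for both $|\cdot|$ and $[\cdot]$. With $V=z^+$ and $W=z^-$,

$$V+W^*=(V+W)_s+z_a,\qquad [V+W]=[z].$$

By (8),

$$|V+W^*|^2\le\frac{[z_s]^2+[z_a]^2}{1-\lambda}+|z_a|^2.\tag{9}$$

The eigenvector for $-\lambda$ is fixed by $*$. So on the $A$-invariant subspace $\{v:v^*=-v\}$, all eigenvalues of $A$ are at least $-\cos(2\pi/h)$. Therefore

$$[z_a]^2\le\Big(1+\cos\frac{2\pi}h\Big)|z_a|^2=2\lambda^2|z_a|^2\le2\lambda|z_a|^2.$$

Also, $[z_s]^2\le(1+\lambda)|z_s|^2$. Substituting both bounds in (9) gives

$$|V+W^*|^2\le\frac{1+\lambda}{1-\lambda}|z|^2=c(h)^2|z|^2.$$

**Lower bound** The vectors $\zeta+\xi$ and $\zeta-\xi$ belong to different eigenspaces of $A$. They are therefore orthogonal for $|\cdot|$, so $|\xi|=|\zeta|$. Normalize this length to $1$. The two vectors have the same norm $[\cdot]$ and attain the two extremes in (8). Hence the angle between $\xi$ and $\zeta$ is $\pi/h$.

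Take $z=\zeta-\xi$, so that $|z|=2\sin(\pi/2h)$ and $z^++(z^-)^*=\zeta+\xi^*$. For even $h$, the last vector is $\zeta+\xi$ and has length $2\cos(\pi/2h)$. For odd $h$, it is $2\zeta$ and has length $2$. In both cases, the ratio is $c(h)$.

**Other invariant norms** We show that the same $z$ gives the same ratio for every invariant norm. The simple roots in $I$ are mutually orthogonal. The product of their reflections fixes $\zeta$ and sends $\xi$ to

$$\xi-2(\mathrm{Id}-A)\xi=2\lambda\zeta-\xi.$$

So it acts on the *Coxeter plane* $\mathrm{span}(\xi,\zeta)$ as the reflection fixing $\zeta$. Similarly, the product over $J$ acts as the reflection fixing $\xi$. Together they generate a dihedral group of order $2h$.

Place $\xi$ at angle $0$ and $\zeta$ at angle $\pi/h$. Then $z$ is at angle $(h+1)\pi/(2h)$. For even $h$, the dihedral group takes this direction to that of $\xi+\zeta$. For odd $h$, it takes it to that of $\xi$ or $\zeta$, and $\|\xi\|=\|\xi^*\|=\|\zeta\|$. In both cases,

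$$\frac{\|\zeta+\xi^*\|}{\|z\|}=\frac{|\zeta+\xi^*|}{|z|}=c(h).\qquad\square$$

## F Proof of Theorem 4

### F.1 Bucket indexes

Use the distribution of Appendix C.2 with a large parameter $r$, and take the search radius to be $\bar r=r+1$. Let $\mathcal D$ be a maximal subset of the support of $\mu$ with pairwise distances greater than $1$, and put $n=|\mathcal D|$. Partition the support into regions by assigning each point to a nearest element. That element is within distance $1$.

By $K$-invariance, $m(a)=\mu(B(x,a))$ is the same for all $x$ in the support. A unit ball contains at most $C$ points with pairwise distances greater than $1/2$, so $m(1)\le Cm(1/2)$. The balls of radius $1/2$ around the elements are disjoint, so $m(1/2)\le1/n$. Each region therefore has measure at most $C/n$.

Lemma 5 gives $\mu(B(q,c\bar r+1))\le e^{-\Omega(r)}$ for every $q$ in the support of $\nu$. This ball contains a unit ball centered in the support of $\mu$, so $n\ge1/m(1)\ge e^{\Omega(r)}$. Volume comparison gives $n\le e^{O(r)}$. Hence $r=\Theta(\log n)$, and for some fixed $\gamma\in(0,1/2]$,

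$$\mu(B(q,c\bar r+1))\le\theta:=n^{-\gamma}.$$

Draw a planted pair $(x,q)$. The element assigned to $x$ is within distance $\bar r$ of $q$, so it is retrieved with probability at least $1/2$.

For each value of the randomness of the index, let $P_i$ be the union of the regions of the elements in bucket $i$, and let $Q_i$ be the set of queries that select it.

If $\mu(P_i)>2\theta$, then for every $q$ in the support of $\nu$, the bucket contains at least $\theta n/C$ elements farther than $c\bar r$. By Markov's inequality, the query selects such a bucket with probability at most $CT/\sqrt n$.

If $\mu(P_i)\le2\theta$, the Cauchy–Schwarz inequality and Lemma 6 give

$$\mathsf P(x\in P_i,\ q\in Q_i)\le\nu(Q_i)^{1/2}\big(\mathbb E_q\,\mu_q(P_i)^2\big)^{1/2}\le C\theta^{\delta/2}\sqrt{\nu(Q_i)\mu(P_i)}.$$

We have $\mathbb E\sum_i\nu(Q_i)\le T$ and $\mathbb E\sum_i\mu(P_i)\le CS/n$. Summing and applying Cauchy–Schwarz again,

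$$\frac12\le\frac{CT}{\sqrt n}+C\theta^{\delta/2}\sqrt{\frac{ST}n}.$$

Constant recall also forces $S\ge n/2$, because each element is within distance $\bar r$ of some query. Hence $ST=\Omega(n^{1+\min\{1/2,\gamma\delta\}})$. $\square$

### F.2 Greedy search

Choose $r=C_0\log n$ as in (6), and draw $x_1,\dots,x_n$ independently from $\mu$. For the Riemannian metric, $\rho(x(1),q(k))^2$ is a nonconstant analytic function of $k\in K$. So the distance between independent $x\sim\mu$ and $q\sim\nu$ has no atoms. Choose $r'$ with $\mathsf P(\rho(x,q)\le r')=n^{-1/2}$. By invariance,

$$\nu(B(x,r'))=\mu(B(q,r'))=n^{-1/2}$$

for all $x$ and $q$ in the respective supports.

For $j\ge2$, let $Q_j$ be the set of queries whose nearest point among $x_2,\dots,x_n$ is $x_j$, with ties broken by index, and which satisfy $cr<\rho(q,x_j)\le r'$. These sets are disjoint, do not depend on $x_1$, and have measure at most $n^{-1/2}$. By (6),

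$$\mathbb E\sum_j\nu(Q_j)\ge1-(1-n^{-1/2})^{n-1}-n^{-2}=1-o(1).$$

Suppose that $\nu_{x_1}(Q_j)>0$. Then some $q\in Q_j$ is at distance $r$ from $x_1$. For this query, $x_j$ is not a valid answer, and $x_1$ is the only strictly closer element. Greedy search started at $x_j$ therefore needs the edge $x_j\to x_1$.

Let $\Delta_1$ be the number of such indices $j$. It is a lower bound on the in-degree of $x_1$ in every valid graph. By Cauchy–Schwarz and Lemma 6,

$$1-o(1)\le\mathbb E\sum_j\nu_{x_1}(Q_j)\le(\mathbb E\Delta_1)^{1/2}\Big(\mathbb E\sum_j\nu_{x_1}(Q_j)^2\Big)^{1/2}\le\big(Cn^{-\delta/2}\,\mathbb E\Delta_1\big)^{1/2}.$$

Thus $\mathbb E\Delta_1=\Omega(n^{\delta/2})$. By symmetry, the expected number of edges that every valid graph must contain is $\Omega(n^{1+\delta/2})$. Some dataset attains at least this expectation. $\square$
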